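# A Short Proof of the Risk Bound for Mini-Batch Tail-Averaged SGD in Mis-specified Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a short, self-contained proof of the excess risk bound of Jain, Kakade, Kidambi, Netrapalli and Sidford for mini-batch, tail-averaged stochastic gradient descent (SGD) on least squares. The proof covers arbitrary mis-specification, every batch size, and the whole noise-dependent range of step sizes in their theorem.

The original analysis inverts linear operators on matrices and bounds them through nested series. Here a one-step induction shows that an explicit matrix dominates the covariance of the noise-driven iterates. The triangle inequality then converts this crude estimate into the minimax rate. Neither a stationary covariance nor a sharp bound on its trace is needed.

Finally, this work corrects a constant. The theorem is printed with constants $(2,4)$ on its bias and variance terms, while the published argument yields $(4,4)$. We prove $(8/3,4)$ in general and $(2,1)$ for conditionally centered noise, and we show by example that $(2,4)$ is false in general.

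## 1 Introduction and Problem Setup

Two kinds of averaging routinely accompany SGD. Averaging gradients over a mini-batch lets one step be computed in parallel, and averaging the last iterates suppresses the noise left by a constant step size. Theorem 1 of Jain et al. (2018) describes their joint effect on least squares: the initial error decays geometrically, and the remaining error is minimax optimal up to a constant.

The difficulty of that theorem lies in mis-specified models, where the admissible step size depends on the noise through a Lyapunov equation. This paper observes that the solution of that equation, shifted by a multiple of the identity, directly bounds the covariance of SGD.

### 1.1 Problem Setup and Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|z\|_H^2=z^\top Hz$, and $\preceq$ for the positive semidefinite order. For a random pair $(x,y)\in\mathbb R^d\times\mathbb R$, let

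$$L(w)=\tfrac12\,\mathbb E(y-\langle w,x\rangle)^2$$

have minimizer $w^*$, and put

$$H=\mathbb E[xx^\top],\qquad \epsilon=y-\langle w^*,x\rangle,\qquad \Sigma=\mathbb E[\epsilon^2xx^\top].$$

Optimality gives $\mathbb E[\epsilon x]=0$ and $L(w)-L(w^*)=\frac12\|w-w^*\|_H^2$.

#### 1.1.1 Assumptions

- **(A1)** $\mathbb E\|x\|^4$ is finite, as are $L$ and $\Sigma$.
- **(A2)** $H\succ0$.

The residual $\epsilon$ may depend on $x$ in any way.

#### 1.1.2 Important Quantities

Let $\mu$ be the least eigenvalue of $H$, and $R^2$ the least number with $\mathbb E[\|x\|^2xx^\top]\preceq R^2H$. The noise level is $\sigma^2_{\rm MLE}=\operatorname{Tr}(H^{-1}\Sigma)$. Let $S$ be the symmetric solution of

$$HS+SH=\Sigma .$$

In an eigenbasis of $H$ with eigenvalues $h_i$, its entries are $S_{ij}=\Sigma_{ij}/(h_i+h_j)$, so $2\operatorname{Tr}S=\sigma^2_{\rm MLE}$. The mis-specification parameter of Jain et al. (2018) is $\rho_{\rm m}=d\|S\|/\operatorname{Tr}S$, taken to be $1$ if $\Sigma=0$. Thus

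$$\rho_{\rm m}\ge1,\qquad 2d\|S\|=\rho_{\rm m}\,\sigma^2_{\rm MLE}.\tag{1}$$

#### 1.1.3 Stochastic Gradient Descent: Mini-Batching and Iterate Averaging

Fix a starting point $w_0$, a step size $\gamma>0$ and a batch size $b$. Step $t$ draws $b$ fresh independent copies $(x_{ti},y_{ti})$ of $(x,y)$. The algorithm discards $s\ge0$ iterates and averages the next $N\ge1$:

$$w_t=w_{t-1}+\frac\gamma b\sum_{i=1}^b\big(y_{ti}-\langle w_{t-1},x_{ti}\rangle\big)x_{ti},\qquad \bar w=\frac1N\sum_{t=s+1}^{s+N}w_t .$$

It uses $n=b(s+N)$ samples, so $N=n/b-s$. A bar over any other sequence denotes the same average. We write $\Delta_0=L(w_0)-L(w^*)$.

### 1.2 This Paper's Contributions

- We prove the general risk bound from first principles, with no additional assumption. The step that handles mis-specification is one matrix inequality (Lemma 5), and it is the same for every batch size.
- One averaging lemma (Lemma 7) handles both the bias and the variance. It needs only the size of the gradient noise, which removes the sharp trace estimate used in the earlier proofs.
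- We improve the constants that the original argument yields, and show that the printed bias constant cannot hold in general (Lemma 3).

| Analysis | Setting | Variance argument |
|---|---|---|
| Jain et al. (2018) | any $b$, parameter $\rho_{\rm m}$ | monotone limit of covariances, positivity of an inverse operator, nested operator series, trace comparison, double sum over iterates |
| Jain et al. (2017) | $b=1$, larger parameter $\tilde\rho$ | existence of a stationary covariance, crude bound by operator series, refined trace bound, double sum over iterates |
| Meterez et al. (2025) | Gaussian inputs, independent noise | closed recursion for the diagonal, Sherman–Morrison inversion, double sum over iterates |
| This paper | any $b$, parameter $\rho_{\rm m}$ | one-step induction, triangle inequality |

*Table 1: Scope and ingredients of the closest proofs. The parameter $\tilde\rho$ is defined in Section 3.1.*

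*Paper organization:* Earlier work is discussed in Section 2, and the results are stated in Section 3. Section 4 sets up the argument and states its lemmas, which the appendix proves.

## 2 Related Work

*Averaged SGD:* Writing the averaged iterate as a weighted sum of martingale noise goes back to Polyak and Juditsky (1992), and Lemma 7 is a finite-sample use of that idea. The bias-variance decomposition is standard (Bach and Moulines, 2013; Défossez and Bach, 2015). The one-step contraction of the bias is as in Jain et al. (2017, 2018). Telescoping that contraction is also a known device (Bach and Moulines, 2013; Meterez et al., 2025).

*Simplified analyses:* The closest work is the short proof of Jain et al. (2017). From it we take the idea of inserting a crude covariance bound into the fourth moment term, and the use of Minkowski's inequality to combine bias and variance. That proof treats $b=1$ and measures the noise through a bound $\Sigma\preceq cH$, which can cost a factor of order $d$ relative to $\rho_{\rm m}$ (Section 3.1). Meterez et al. (2025) avoid operators by working in the eigenbasis of $H$, as Lemma 7 also does, but they assume a well-specified model. Bounds of the form $\Sigma\preceq cH$ also underlie the dimension-free results of Zou et al. (2021), Kahalé (2026) and Zhao et al. (2026).

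*Covariance bounds:* Under $\Sigma\preceq cH$, Ge et al. (2019) and Wu et al. (2022) bound the covariance by a multiple of the identity using induction. For additive noise, comparing the covariance with the solution of a Lyapunov equation is standard; see for example Li et al. (2022) and Seo (2026). Lemma 5 joins these two ideas through the matrix $S+\|S\|I$. We have not found this choice in earlier work.

## 3 Main Results

*Maximal Learning Rates:* Following Jain et al. (2018), define

$$\gamma_{b,\max}=\frac{2b}{R^2\rho_{\rm m}+(b-1)\|H\|}.$$

The bias and variance terms of their Theorem 1 are

$$\mathfrak T_1=\frac{2(1-\gamma\mu)^s}{\gamma^2\mu^2N^2}\,\Delta_0,\qquad \mathfrak T_2=\frac{4\,\sigma^2_{\rm MLE}}{bN}.$$

*Mini-Batched Tail-Averaged SGD:* The following bound holds for every mis-specified problem.

**Theorem 1.** *Assume (A1) and (A2). For all $b\ge1$, $s\ge0$, $N\ge1$ and $0<\gamma\le\gamma_{b,\max}/2$,*

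$$\mathbb E L(\bar w)-L(w^*)\ \le\ \Big(\sqrt{\mathfrak T_1}+\tfrac12\sqrt{\mathfrak T_2}\Big)^2\ \le\ \tfrac43\,\mathfrak T_1+\mathfrak T_2 .$$

*Remarks:* Under the same hypotheses, Jain et al. (2018) print the bound $\mathfrak T_1+\mathfrak T_2$. The last line of the proof of their Lemma 10 (arXiv numbering) uses $\mu\|w_0-w^*\|^2\le\Delta_0$, where the correct right side is $2\Delta_0$. With this factor restored, their argument gives $2\mathfrak T_1+\mathfrak T_2$, which Theorem 1 improves. The printed constants do hold in two broad cases.

**Corollary 2.** *In the setting of Theorem 1, the expected excess risk is at most*

1. *$\mathfrak T_1+\frac14\mathfrak T_2$ if $\mathbb E[\epsilon\mid x]=0$, with arbitrary heteroscedasticity;*
2. *$\mathfrak T_1+\mathfrak T_2$ if $\gamma\le\gamma_{b,\max}/3$, with arbitrary mis-specification.*

### 3.1 The Role of Mis-specified Models

*The bias constant:* When $\mathbb E[\epsilon\mid x]\neq0$, the bias and variance errors can be positively correlated. At the largest step size this rules out the printed inequality, however much its variance constant is enlarged.

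**Lemma 3.** *For every $K>0$ there is an instance with $d=b=1$, $s=0$ and $\gamma=\gamma_{1,\max}/2$ for which $\mathbb E L(\bar w)-L(w^*)>\mathfrak T_1+K\,\mathfrak T_2$.*

*The mis-specification parameter:* In our notation, the variance bound of Jain et al. (2017) is

$$\Big(1+\frac{\gamma R^2}{1-\gamma R^2}\,\tilde\rho\Big)\frac{\sigma^2_{\rm MLE}}{2N},\qquad \tilde\rho=\frac{d\,\|H^{-1/2}\Sigma H^{-1/2}\|}{\sigma^2_{\rm MLE}}.$$

One always has $\rho_{\rm m}\le\tilde\rho$, and there are instances with $\rho_{\rm m}\le5$ and $\tilde\rho=d$ (Appendix A.5.4). On these instances, at $\gamma=1/(5R^2)$, that bound is of order $d\,\sigma^2_{\rm MLE}/N$, whereas Theorem 1 gives order $\sigma^2_{\rm MLE}/N$. So the earlier short proof does not give the theorem even for $b=1$.

## 4 Proof Outline

Let $\epsilon_{ti}$ be the residual of the sample $(x_{ti},y_{ti})$, and set

$$\widehat H_t=\frac1b\sum_{i=1}^b x_{ti}x_{ti}^\top,\qquad P_t=I-\gamma\widehat H_t,\qquad \zeta_t=\frac1b\sum_{i=1}^b\epsilon_{ti}x_{ti}.$$

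The update reads $w_t-w^*=P_t(w_{t-1}-w^*)+\gamma\zeta_t$, where $\mathbb E\zeta_t=0$ and $\mathbb E[\zeta_t\zeta_t^\top]=\Sigma/b$.

*Bias-Variance decomposition:* By linearity, $w_t-w^*=u_t+v_t$, where

$$u_t=P_tu_{t-1},\quad u_0=w_0-w^*;\qquad\qquad v_t=P_tv_{t-1}+\gamma\zeta_t,\quad v_0=0 .$$

Each sequence is gradient descent on $L$ perturbed by martingale noise, and Lemma 7 bounds its average by the noise injected during $N$ consecutive steps. From now on $\gamma\le\gamma_{b,\max}/2$.

For the bias, the noise at each step is at most the decrease in $\mathbb E\|u_t\|^2$, so its sum telescopes.

**Lemma 4.** $\ \frac12\mathbb E\|\bar u\|_H^2\le\mathfrak T_1$.

For the variance, the noise depends on how far $v_t$ wanders. The next lemma is the key estimate. In it, $S$ pays for the additive noise $\Sigma$, and the multiple of the identity pays for the second order term of the update.

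**Lemma 5.** *For all $t\ge0$,* $\ \mathbb E[v_tv_t^\top]\preceq\frac\gamma b\big(S+\|S\|I\big)\preceq\frac{2\gamma\|S\|}{b}I$.

It follows that the gradient noise along $v_t$, measured in the squared $H^{-1}$ norm, is at most twice its value at $w^*$. This gives the minimax rate.

**Lemma 6.** $\ \frac12\mathbb E\|\bar v\|_H^2\le\Big(1+\frac{\gamma R^2\rho_{\rm m}}b\Big)\frac{\sigma^2_{\rm MLE}}{2bN}\le\frac14\mathfrak T_2$.

## 5 Concluding Remarks

The proof uses the step size condition in two separate ways. The inequality $\gamma(R^2+(b-1)\|H\|)\le b$ makes the recursion stable, and it alone yields Lemmas 4 and 5. The inequality $\gamma R^2\rho_{\rm m}\le b$ enters only in the last step of Lemma 6, where it keeps the noise caused by the fluctuations of the iterates below the noise at the optimum. We have not determined the best coefficient of $\mathfrak T_1$ that can accompany $\mathfrak T_2$. By Theorem 1 and Lemma 3 it lies in $(1,4/3]$.

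## A Appendix

Sections A.1 through A.5.1 contain the entire proof of Theorem 1. The remaining sections concern only the constants and the comparison with earlier work.

### A.1 Notations and the step size

Let $\mathcal F_t$ be generated by the first $t$ batches, and let $A=I-\gamma H$. Since the samples in a batch are independent and $\rho_{\rm m}\ge1$,

$$\gamma\,\mathbb E[\widehat H_t^2]=\frac\gamma b\Big(\mathbb E[\|x\|^2xx^\top]+(b-1)H^2\Big)\preceq\frac{2\gamma}{\gamma_{b,\max}}H\preceq H.\tag{2}$$

As $H^2\preceq\mathbb E[\widehat H_t^2]$, this also gives $\gamma H\preceq I$.

### A.2 The tail-averaged iterate

**Lemma 7.** *Let $0\le r\le s$, and let $(z_t)_{t\ge r}$ be adapted and square integrable, with $\mathbb E[z_t\mid\mathcal F_{t-1}]=Az_{t-1}$ for $t>r$. Put $\xi_t=z_t-Az_{t-1}$ for $t>r$, $\xi_r=z_r$, and $\xi_t=0$ for $t<r$. If $\sum_{t\in J}\mathbb E[\xi_t\xi_t^\top]\preceq C$ for every set $J$ of $N$ consecutive integers, then*

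$$\mathbb E\|\bar z\|_H^2\le\frac{\operatorname{Tr}(H^{-1}C)}{\gamma^2N^2}.$$

*Proof.* Let $e$ be a unit eigenvector of $H$ with eigenvalue $h$. Since $z_t=\sum_{k\ge0}A^k\xi_{t-k}$,

$$N\langle e,\bar z\rangle=\sum_{k\ge0}(1-\gamma h)^k\sum_{t=s+1}^{s+N}\langle e,\xi_{t-k}\rangle .$$

The terms of each inner sum are orthogonal in $L^2$, because $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$ for $t>r$. So each inner sum has $L^2$ norm at most $\sqrt{e^\top Ce}$. The weights $(1-\gamma h)^k$ are nonnegative and add up to $1/(\gamma h)$, so the triangle inequality gives

$$h\,\mathbb E\langle e,\bar z\rangle^2\le\frac{e^\top Ce}{\gamma^2N^2h}.$$

Sum over an orthonormal eigenbasis. ∎

### A.3 Bounding the bias error

*Proof of Lemma 4.* By (2), $\mathbb E[P_t^2]\preceq I-\gamma H$. Given $\mathcal F_{t-1}$, the vector $u_t-Au_{t-1}$ is the centered version of $-\gamma\widehat H_tu_{t-1}$. Hence, using (2) once more,

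$$\mathbb E\|u_t-Au_{t-1}\|^2\ \le\ \gamma\,\mathbb E\|u_{t-1}\|_H^2\ \le\ \mathbb E\|u_{t-1}\|^2-\mathbb E\|u_t\|^2.\tag{3}$$

The second inequality gives $\mathbb E\|u_s\|^2\le(1-\gamma\mu)^s\|u_0\|^2\le2(1-\gamma\mu)^s\Delta_0/\mu$.

Apply Lemma 7 to $u$ with $r=s$ and $C=\sum_{t\ge s}\mathbb E[\xi_t\xi_t^\top]$. The term $t=s$ has trace $\mathbb E\|u_s\|^2$, and by (3) the later traces add up to at most the same amount. Therefore

$$\tfrac12\mathbb E\|\bar u\|_H^2\le\frac{\operatorname{Tr}C}{2\gamma^2\mu N^2}\le\frac{\mathbb E\|u_s\|^2}{\gamma^2\mu N^2}\le\mathfrak T_1.\qquad∎$$

### A.4 Bounding the variance error

Write $\Phi_t=\mathbb E[v_tv_t^\top]$. The vector $v_{t-1}$ has mean zero and is independent of batch $t$. In both proofs below, terms linear in $v_{t-1}$ therefore vanish in expectation.

*Proof of Lemma 5.* Let $X=S+\|S\|I$, so that $0\preceq X\preceq2\|S\|I$. By (2), $\gamma\,\mathbb E[\widehat H_tX\widehat H_t]\preceq2\|S\|H$. Since $HX+XH=\Sigma+2\|S\|H$,

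$$\mathbb E[P_tXP_t]=X-\gamma\big(\Sigma+2\|S\|H\big)+\gamma^2\,\mathbb E[\widehat H_tX\widehat H_t]\ \preceq\ X-\gamma\Sigma .$$

Now $\Phi_0=0\preceq\frac\gamma bX$, and if $\Phi_{t-1}\preceq\frac\gamma bX$, then

$$\Phi_t=\mathbb E[P_t\Phi_{t-1}P_t]+\frac{\gamma^2}b\Sigma\ \preceq\ \frac\gamma b(X-\gamma\Sigma)+\frac{\gamma^2}b\Sigma=\frac\gamma bX.\qquad∎$$

*Proof of Lemma 6.* Apply Lemma 7 to $v$ with $r=0$, so that $\xi_0=0$. Let $(x,\epsilon)$ be a fresh sample. For $t\ge1$, given $\mathcal F_{t-1}$, the vector $\xi_t$ is $\gamma$ times the centered average of $b$ independent copies of $(\epsilon-\langle x,v_{t-1}\rangle)x$. A covariance is dominated by the second moment, so

$$\begin{aligned}\mathbb E[\xi_t\xi_t^\top]&\preceq\frac{\gamma^2}b\,\mathbb E\big[(\epsilon-\langle x,v_{t-1}\rangle)^2xx^\top\big]\\&=\frac{\gamma^2}b\Big(\Sigma+\mathbb E\big[(x^\top\Phi_{t-1}x)\,xx^\top\big]\Big)\ \preceq\ \frac{\gamma^2}b\Big(\Sigma+\frac{2\gamma\|S\|R^2}b\,H\Big),\end{aligned}$$

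where the last step uses Lemma 5 and the definition of $R^2$. Take $C$ to be $N$ times the last matrix. By (1),

$$\tfrac12\mathbb E\|\bar v\|_H^2\le\frac1{2bN}\Big(\sigma^2_{\rm MLE}+\frac{2\gamma\|S\|R^2d}b\Big)=\Big(1+\frac{\gamma R^2\rho_{\rm m}}b\Big)\frac{\sigma^2_{\rm MLE}}{2bN}.$$

This is at most $\mathfrak T_2/4$ because $\gamma R^2\rho_{\rm m}\le b$. ∎

### A.5 Main Results

#### A.5.1 Proof of Theorem 1

The expected excess risk is $\frac12\mathbb E\|\bar u+\bar v\|_H^2$. Minkowski's inequality with Lemmas 4 and 6 gives the first bound. The second follows from $\sqrt{\mathfrak T_1\mathfrak T_2}\le\frac13\mathfrak T_1+\frac34\mathfrak T_2$. ∎

#### A.5.2 Proof of Corollary 2

For part 1, condition on all the inputs $x_{ti}$. Then $\bar u$ is fixed, while $\bar v$ is linear in the residuals and has mean zero. So $\mathbb E[\bar u^\top H\bar v]=0$, and the bounds of Lemmas 4 and 6 add.

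For part 2, the right side of (2) improves to $\frac23H$. The left side of (3) is then at most $\frac23\gamma\,\mathbb E\|u_{t-1}\|_H^2$, and its right side is at least $\frac43\gamma\,\mathbb E\|u_{t-1}\|_H^2$. Hence $\operatorname{Tr}C\le\frac32\mathbb E\|u_s\|^2$ in Section A.3, and Lemma 4 holds with $\frac34\mathfrak T_1$. By Minkowski and Cauchy–Schwarz, the expected excess risk is at most

$$\Big(\sqrt{\tfrac34\mathfrak T_1}+\sqrt{\tfrac14\mathfrak T_2}\Big)^2\le\mathfrak T_1+\mathfrak T_2.\qquad∎$$

#### A.5.3 Proof of Lemma 3

Fix $\tau>0$ and $w_0=\tau^2$. For large $N$ put $p=\tau/N$ and $a=1-p$, and let

$$(x,y)=\begin{cases}(1,1)&\text{with probability }p,\\(2,-1)&\text{with probability }p/2,\\(0,0)&\text{otherwise.}\end{cases}$$

Then $\mathbb E[xy]=0$, $H=\Sigma=3p$, $\mathbb Ex^4=9p$ and $\mathbb E[x^3y]=-3p$. So $w^*=0$, $R^2=3$, $\rho_{\rm m}=\sigma^2_{\rm MLE}=1$, $\gamma=1/3$, and

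$$\frac{pN^2}3\big(\mathfrak T_1+K\mathfrak T_2\big)=\tau^4+\frac43K\tau.\tag{4}$$

The update is $w_t=(1-x_t^2/3)w_{t-1}+x_ty_t/3$. It gives $\mathbb E[w_t\mid\mathcal F_{t-1}]=aw_{t-1}$ and

$$\mathbb Ew_t^2=a\,\mathbb Ew_{t-1}^2+\tfrac23p\,a^{t-1}w_0+\tfrac p3,\qquad\text{hence}\qquad\mathbb Ew_t^2\ge a^tw_0^2+\tfrac23\,pt\,a^{t-1}w_0 .$$

The excess risk is $\frac{3p}2\bar w^2$. Expanding the square with $\mathbb E[w_tw_{t+k}]=a^k\,\mathbb Ew_t^2$ yields

$$\frac{pN^2}3\big(\mathbb EL(\bar w)-L(w^*)\big)=p\sum_{t=1}^N\Big(1-\frac p2-a^{N-t+1}\Big)\mathbb Ew_t^2 .$$

The weights are nonnegative, so we may insert the lower bound on $\mathbb Ew_t^2$. As $N\to\infty$ with $\tau$ fixed, the resulting Riemann sum tends to

$$\int_0^\tau(1-e^{q-\tau})\,e^{-q}\Big(\tau^4+\frac23q\tau^2\Big)dq=\tau^4\big(1-(1+\tau)e^{-\tau}\big)+\frac23\tau^2\Big(1-\big(1+\tau+\tfrac{\tau^2}2\big)e^{-\tau}\Big).$$

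As $\tau\to\infty$ this is $\tau^4+\frac23\tau^2-o(1)$, which eventually exceeds (4). Choose such a $\tau$, and then $N$ large. ∎

#### A.5.4 Comparison of the mis-specification parameters

If $Se=\lambda e$ with $e\ne0$, then $2\lambda\,e^\top He=e^\top\Sigma e$. So $0\le2\lambda\le\|H^{-1/2}\Sigma H^{-1/2}\|$, and (1) gives $\rho_{\rm m}\le\tilde\rho$.

For the separation, let $g$ be uniform on $\{\pm1\}^d$ and let $x$ have coordinates $2^{-i}g_i$. Let $y=\pm2^{d/2}$, with an independent fair sign, when $g$ is the all-ones vector $\mathbf 1$, and let $y=0$ otherwise. Then $w^*=0$, $H=\operatorname{diag}(4^{-i})$ and $H^{-1/2}\Sigma H^{-1/2}=\mathbf 1\mathbf 1^\top$, so $\tilde\rho=d$. On the other hand, $S_{ij}=1/(2^{i-j}+2^{j-i})$. This nonnegative symmetric matrix has trace $d/2$ and row sums at most $5/2$, so $\rho_{\rm m}\le5$. ∎
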